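# UNIQUENESS, NONUNIQUENESS, AND LOGARITHMIC CONVERGENCE FOR MEASURE VALUED DIRECTIONAL SPARSITY WITH PARTIAL OBSERVATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For parabolic control problems in $\mathcal M(\Omega_c,L^2(I))$, Kunisch, Pieper, and Vexler proved uniqueness when the control set lies in the observation domain, and an algebraic finite element error bound for the state on that domain. We examine how far these results extend to the unobserved region. The minimizer is unique for all control and observation sets if the diffusion coefficient is Lipschitz. For a bounded measurable anisotropic coefficient in three dimensions this can fail, because two distinct point sources may generate the same field outside a ball. For the planar heat equation and a compact convex control set away from the observation domain, the state error on the entire domain is of order at most $1/L$, up to a power of $\ln L$, where $e^{-L}$ is the known bound on the observation domain. An example with a smooth desired state shows that only the power of $\ln L$ can be improved.

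**Key words.** optimal control, directional sparsity, uniqueness, unique continuation, finite elements, lower bounds

**AMS subject classifications.** 35B60, 35K10, 35R30, 49K20, 49M25, 65M15

## 1. Introduction.

We study the minimization of

$$\tag{1.1a} j(u)=\frac12\|y-y_d\|^2_{L^2(I\times\Omega_o)}+\alpha\|u\|_{\mathcal M(\Omega_c,L^2(I))}$$

over $L^2(I)$-valued measures $u$ on a control set $\Omega_c$, where the state $y$ solves

$$\tag{1.1b} \partial_ty+Ay=u\quad\text{in }I\times\Omega,\qquad y(0)=y_0.$$

The domain $\Omega$ has dimension $d\in\{2,3\}$, $I=(0,T)$, $\alpha>0$, and $A=-\nabla\cdot a\nabla$ has a time-independent coefficient. Kunisch, Pieper, and Vexler [15] introduced (1.1) as a convex method for placing time-dependent sources, and applied it to locate sources from remote measurements.

Two of their results stop at the boundary of the observation domain $\Omega_o$. Uniqueness is proved only for $\Omega_c\subset\Omega_o$ [15, Proposition 2.10]. Their error estimate for the planar heat equation, with time step $k$ and mesh size $h$, reads

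$$\tag{1.2} \|\bar y-\bar y_{kh}\|_{L^2(I\times\Omega_o)}\le c\,\varepsilon,\qquad \varepsilon=|\ln h|^2(k^{1/2}+h);$$

see [15, Theorem 3.20]. For remote sources, these statements leave open whether the optimal control is determined and how well it is approximated. Injectivity of the observation map cannot settle this. For $A=-\Delta$ its kernel is infinite dimensional whenever $\Omega_c\setminus\overline{\Omega_o}$ has an interior point.

The directional sparsity functional originates in [12]. For related measure valued problems, structural information has been drawn from analyticity of the adjoint state [5] and from the maximum principle [22]. Algebraic rates for the controls are proved in [17] for sparse initial data under structural assumptions on the optimal solution. Uniqueness theorems for heat sources typically prescribe the form of the source, such as finitely many points [8] or a known function of time multiplying a measure [6]. Those results do not apply to general minimizers of (1.1).

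On the negative side, unique continuation fails for Hölder coefficients [23, 19], and there may be a compactly supported eigenfunction [11]; see also [14]. The preprint [21] gives nonuniqueness in the stationary Calderón problem for bounded measurable conductivities. These examples concern one spectral parameter or a time-dependent coefficient. For (1.1) one needs a time-independent coefficient and an invisible solution with zero initial value.

We obtain three results.

* The minimizer of (1.1) is unique for *all* sets $\Omega_c$, $\Omega_o$ and all data, provided that $a$ is locally Lipschitz in $\Omega\setminus\Omega_c$ (Theorem 2.4).
* In the setting of (1.2), let $\Omega_c$ be compact, convex, and at a positive distance from $\Omega_o$, and put $L=|\ln\varepsilon|$. For small $\varepsilon$ the upper bound in
$$\tag{1.3} \frac{c_1}{L(\ln L)^4}\le\|\bar y-\bar y_{kh}\|_{L^2(I\times\Omega)}\le\frac{c_2(\ln L)^{3/2}}{L}$$
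always holds (Theorem 3.4). The lower bound holds for one fixed problem with smooth $y_d$, on every sufficiently fine grid of a uniformly refined sequence (Theorem 4.4). Thus no algebraic rate holds on $\Omega$ under the assumptions of [15].
* For $d=3$ there is a bounded measurable anisotropic coefficient for which two distinct point sources are indistinguishable outside a ball (Theorem 4.7). The first result is therefore false under the general assumptions of [15].

We do not close the gap between the powers of $\ln L$ in (1.3). We also leave open whether uniqueness always holds for continuous coefficients if $d=3$, or for measurable coefficients if $d=2$.

Section 2 is devoted to uniqueness and section 3 to the upper bound. The two examples are constructed in section 4. An estimate for oscillating sources is deferred to Appendix A.

## 2. Analysis.

### 2.1. Setting and optimality system.

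We adopt the assumptions of [15, section 2]. The domain $\Omega$ is bounded and Lipschitz. Homogeneous Neumann conditions are imposed on $\Gamma\subset\partial\Omega$ and homogeneous Dirichlet conditions on the closed set $\partial\Omega\setminus\Gamma$, where $\Omega\cup\Gamma$ is Gröger regular. The matrix $a$ is bounded, measurable, symmetric, and uniformly elliptic. The set $\Omega_c$ is relatively closed in $\Omega\cup\Gamma$, and $\Omega_o\subset\Omega$ is open and nonempty. The data $y_0$ and $y_d$ are square integrable.

We write $H=L^2(I)$, $V=W^{1,2}_\Gamma(\Omega)$, $|\xi|_a^2=a\xi\cdot\xi$, and $\mathfrak a(v,\phi)=\int_\Omega a\nabla v\cdot\nabla\phi\,dx$. The inner product of $L^2(I\times\Omega)$ is $(\cdot,\cdot)_I$, and $v(x)$ stands for $v(\cdot,x)\in H$. For a vector measure $u$, the total variation measure is $|u|$ and its mass is $\|u\|$.

The following facts are taken from [15, sections 2.2–2.4]. For $f\in L^2(I\times\Omega)$, let $S^\star f$ solve $-\partial_t\varphi+A\varphi=f$, $\varphi(T)=0$. The operator $S^\star$ is bounded into
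$$L^2(I,V)\cap H^1(I,L^2(\Omega))\cap L^2(I,\mathcal C(\bar\Omega)),$$
where the bound on the time derivative is the usual one for a symmetric form. In particular $S^\star f\in\mathcal C(\bar\Omega,H)$, and this function vanishes on $\partial\Omega\setminus\Gamma$.

For $u\in\mathcal M(\Omega\cup\Gamma,H)$, the state $Su$ with zero initial value satisfies

$$\tag{2.1} (Su,f)_I=\langle u,S^\star f\rangle .$$

The operator $S$ maps weak-$*$ convergent sequences to strongly convergent sequences in $L^2(I\times\Omega)$. By the weak formulation of the state equation, $u=0$ if $Su$ vanishes in a neighborhood of $\operatorname{supp}u$.

Minimizers of (1.1) exist. Their states $\bar y$ agree on $I\times\Omega_o$, so they share the adjoint state $\bar p=S^\star(\chi_{\Omega_o}(\bar y-y_d))$. Every minimizer satisfies

$$\tag{2.2} \|\bar p(x)\|_H\le\alpha\ \text{ on }\Omega_c,\qquad \|\bar p(x)\|_H=\alpha\ \text{ on }\operatorname{supp}\bar u,\qquad \bar u=-\alpha^{-1}\bar p\,|\bar u|.$$

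By convexity these conditions are also sufficient.

We use two classical properties of local energy solutions of $\partial_tw+Aw=0$ in $I\times U$, with $U$ open and connected. They are continuous, and nonnegative ones obey Harnack's inequality [20]. If $a$ is locally Lipschitz in $U$ and $w=0$ on $I\times\omega$ for a nonempty open set $\omega\subset U$, then $w=0$ on $I\times U$ [1, 10].

### 2.2. Temporal norms.

The $H$-norm of a solution satisfies an elliptic inequality in $x$. Estimate (2.4) is a form of Kato's inequality [13], and the proof uses his regularization.

**LEMMA 2.1.** *Let $f\in L^2(I\times\Omega)$. Let either $v=S^\star f$ and $t_*=0$, or $v=Sf$ and $t_*=T$. Then $W(x)=\|v(x)\|_H$ belongs to $H^1(\Omega)\cap\mathcal C(\bar\Omega)$, and for all $\phi\in H^1(\Omega)\cap L^\infty(\Omega)$,*

$$\tag{2.3} \mathfrak a(W^2,\phi)+\int_\Omega\phi\Big(v(t_*)^2+2\int_I|\nabla v|_a^2\,dt\Big)dx=2\int_\Omega\phi\,(f,v)_H\,dx .$$

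*If in addition $\phi\ge0$, then*

$$\tag{2.4} \mathfrak a(W,\phi)\le\int_\Omega\phi\,\|f(x)\|_H\,dx .$$

*Proof.* By time reversal, $Sf$ has the same regularity as $S^\star f$. Hence $\phi v\in L^2(I,V)$, even if $\phi$ does not vanish on the Dirichlet boundary. Testing the equation with $2\phi v$ gives (2.3).

For $\sigma>0$ put $W_\sigma=(W^2+\sigma^2)^{1/2}$. Then $\nabla W_\sigma=(v,\nabla v)_H/W_\sigma$, so $|\nabla W_\sigma|_a^2\le\int_I|\nabla v|_a^2\,dt$. In particular $W_\sigma\rightharpoonup W$ in $H^1(\Omega)$ as $\sigma\to0$. Moreover,
$$\mathfrak a\Big(W^2,\frac{\phi}{2W_\sigma}\Big)=\mathfrak a(W_\sigma,\phi)-\int_\Omega\frac{\phi}{W_\sigma}|\nabla W_\sigma|_a^2\,dx .$$
Using $\phi/(2W_\sigma)$ in (2.3) therefore gives (2.4) with $W_\sigma$ in place of $W$, and we let $\sigma\to0$. ∎

To apply this to a measure $u$, we set

$$\tag{2.5} u_n(x)=\int\frac{\chi_{B_{1/n}(z)}(x)}{|\Omega\cap B_{1/n}(z)|}\,du(z),\qquad x\in\Omega,$$

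and define $\rho_n$ in the same way from $|u|$. Then $u_n\in L^2(I\times\Omega)$, $\|u_n(x)\|_H\le\rho_n(x)$, and $\int_\Omega\rho_n\,dx=\|u\|$. Furthermore $u_n\rightharpoonup^*u$ and $\rho_n\rightharpoonup^*|u|$, so $Su_n\to Su$ in $L^2(I\times\Omega)$. For $A=-\Delta$, passing to the limit in (2.4) gives

$$\tag{2.6} -\Delta\|Su\|_H\le|u|\quad\text{in }\mathcal D'(\Omega).$$

For the optimal adjoint state we introduce
$$\Phi(x)=\alpha^2-\|\bar p(x)\|_H^2,\qquad \mu=\bar p(0)^2+2\int_I|\nabla\bar p|_a^2\,dt\ge0,$$
$$Z=\{x\in\Omega_c\mid\Phi(x)=0\},\qquad \Omega_-=\{x\in\Omega\mid\Phi(x)<0\}.$$
The set $Z$ is compact, since $\Phi=\alpha^2$ on the Dirichlet boundary. By (2.2), $Z$ supports every minimizer and $\Omega_-\cap\Omega_c=\emptyset$. From (2.3) we get

$$\tag{2.7} \mathfrak a(\Phi,\phi)=\int_\Omega\mu\phi\,dx\quad\text{for all }\phi\in H^1(\Omega)\cap L^\infty(\Omega)\text{ with }\phi=0\text{ a.e. on }\Omega_o.$$

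**LEMMA 2.2.** *Every connected component of $\Omega_-$ meets $\Omega_o$.*

*Proof.* Suppose that a component $U$ does not. For small $\sigma>0$ the function $\phi=\chi_U\min(\Phi+\sigma,0)$ is not identically zero. It vanishes near each point of $\partial U\cap\Omega$ and thus belongs to $H^1(\Omega)$. By (2.7), $\mathfrak a(\phi,\phi)=\mathfrak a(\Phi,\phi)\le0$, so $\phi$ is constant. Since $\phi=0$ on $\Omega_o$, this is a contradiction. ∎

### 2.3. Uniqueness.

The next result is the main step. It needs no regularity of $a$, $Z$, or $\partial\Omega_o$.

**PROPOSITION 2.3.** *Let $u\in\mathcal M(\Omega_c,H)$ be supported in $Z$. If $Su=0$ on $I\times(\Omega_o\cup\Omega_-)$, then $u=0$.*

*Proof.* Put $W=\|Su\|_H$ and $W_n=\|Su_n\|_H$, with $u_n$ from (2.5). Then $W_n\to W$ in $L^2(\Omega)$. We want to test (2.4) with $\Phi^+$ and (2.7) with $W$. Since $W$ need not have finite energy, we truncate, as is customary for measure data [3].

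For $M>0$, the choice $\phi=\min(W_n,M)$ in (2.4) gives

$$\tag{2.8} \int_{\{W_n<M\}}|\nabla W_n|_a^2\,dx\le M\|u\|.$$

For $\sigma>0$, let $\eta$ be a Lipschitz function that vanishes near $Z$ and equals one on $\{\Phi\ge\sigma\}$. For large $n$ we have $\eta\rho_n=0$, and the choice $\phi=\eta^2W_n$ gives

$$\tag{2.9} \int_{\{\Phi\ge\sigma\}}|\nabla W_n|_a^2\,dx\le4\int_\Omega W_n^2|\nabla\eta|_a^2\,dx\le C_\sigma .$$

Define $T_M$ by $T_M(0)=0$ and $T_M'(s)=(1-s/M)^+$. We take $\phi=\Phi^+T_M'(W_n)$ in (2.4), split the last integral below at $\Phi=\sigma$, and use (2.8) and (2.9):
$$\begin{aligned}\mathfrak a(T_M(W_n),\Phi^+)&\le\int_\Omega\rho_n\Phi^+dx+\frac1M\int_{\{W_n<M\}}\Phi^+|\nabla W_n|_a^2\,dx\\&\le\int_\Omega\rho_n\Phi^+dx+\sigma\|u\|+\frac{\alpha^2C_\sigma}{M}.\end{aligned}$$
The first term on the right tends to zero, because $\Phi$ is continuous and vanishes on $Z$. By (2.8), $T_M(W_n)\rightharpoonup T_M(W)$ in $H^1(\Omega)$. The limit is bounded and vanishes on $\Omega_-\cup\Omega_o$. Hence (2.7) yields
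$$\int_\Omega\mu\,T_M(W)\,dx=\mathfrak a(T_M(W),\Phi)=\mathfrak a(T_M(W),\Phi^+)\le\sigma\|u\|+\frac{\alpha^2C_\sigma}{M}.$$
Letting $M\to\infty$ and then $\sigma\to0$, we find $\mu W=0$ a.e. Thus $\bar p(0)=0$ a.e. on $D=\{W>0\}$, and $\nabla\bar p=0$ a.e. on $I\times D$.

Now put $\phi=T_1(W)$ and test the adjoint equation with $\phi\bar p$ on $(0,t)$. The source term drops out because $\phi=0$ on $\Omega_o$. The integrand $a\nabla\bar p\cdot\nabla(\phi\bar p)$ vanishes a.e. on $D$, and also a.e. outside $D$, where $\phi=0$ and $\nabla\phi=0$. Therefore
$$\int_\Omega\phi\,\bar p(t)^2dx=\int_\Omega\phi\,\bar p(0)^2dx=0\quad\text{for all }t\in I.$$
It follows that $W=0$ a.e. on $\{x\mid\|\bar p(x)\|_H>0\}$. This set is a neighborhood of $Z$ in $\bar\Omega$, so $u=0$. ∎

**THEOREM 2.4.** *Assume one of the following:*

(i) *$a$ is locally Lipschitz in $\Omega\setminus\Omega_c$;*

(ii) *$\Omega\subset\Omega_c\cup\overline{\Omega_o}$.*

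*Then (1.1) has exactly one solution.*

*Proof.* Let $u$ be the difference of two solutions. It is supported in $Z$, and $w=Su$ vanishes on $I\times\Omega_o$. The local energy estimate for $Su_n$ shows that $w$ is a local energy solution of the homogeneous equation in $I\times\Omega_-$.

In case (i), Lemma 2.2 and unique continuation give $w=0$ on $I\times\Omega_-$. In case (ii), $\Omega_o\cap\Omega_-$ is dense in $\Omega_-$, and continuity of $w$ gives the same conclusion. Proposition 2.3 now shows that $u=0$. ∎

In particular, under (i) or (ii) the whole family of regularized solutions in [15, Proposition 4.2] converges in the weak-$*$ sense.

### 2.4. Comparison.

Theorem 2.4 has no analogue for the elliptic problem of [22], with state equation $-\Delta y=u$ and cost $\alpha\|u\|_{\mathcal M(\Omega_c)}$. Take concentric balls $\Omega=B_3$, $\Omega_c=\bar B_1$, $\Omega_o=B_3\setminus\bar B_2$, and a radial $y_d$ for which zero is not optimal. Averaging over rotations produces a radial minimizer, whose state on $\Omega_o$ depends only on its signed mass. Every radial measure of one sign with that mass is then optimal.

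## 3. Discretization and numerical analysis.

We now work in the setting of [15, section 3]: $\Omega\subset\mathbb R^2$ is a convex polygon, $A=-\Delta$, $\Gamma=\emptyset$, $y_0\in H^1_0(\Omega)$, and $y_d\in L^2(I,L^\infty(\Omega_o))$. Then $S^\star$ is also bounded into $L^2(I,H^2(\Omega))$. Constants may depend on the data, but not on $k$ or $h$. The mesh size $h$ and the quantity $\varepsilon$ from (1.2) are taken sufficiently small, and $L=|\ln\varepsilon|$.

### 3.1. Discretization.

Let $V_h\subset H_0^1(\Omega)$ be the space of linear finite elements on a quasi-uniform triangulation in which $\Omega_c$ is a union of cells, edges, or vertices. Let $X_{kh}$ consist of the $V_h$-valued functions that are constant on each time interval $I_m$, of length $k_m\le k$. The discrete state, with values $y_m$, solves

$$\tag{3.1} (y_m-y_{m-1},v)+k_m(\nabla y_m,\nabla v)=\langle u,\chi_{I_m}v\rangle\quad\text{for all }v\in V_h.$$

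For $y_0=0$ we denote it by $S_{kh}u$, and we define $S_{kh}^\star$ as in (2.1).

Let $\bar u_{kh}$ minimize the resulting functional $j_{kh}$ among combinations of nodal Dirac measures with piecewise constant amplitudes. Let $\bar y_{kh}$ be its discrete state and $\bar p_{kh}=S^\star_{kh}(\chi_{\Omega_o}(\bar y_{kh}-y_d))$. By [15, Propositions 3.9 and 3.12, Lemma 3.18], the controls $\bar u_{kh}$ are bounded and minimize $j_{kh}$ over all of $\mathcal M(\Omega_c,H)$. Hence $(\bar u_{kh},\bar p_{kh})$ satisfies (2.2). Besides (1.2), we use the estimate

$$\tag{3.2} \|y-y_{kh}\|_{L^2(I\times\Omega)}\le c\,\varepsilon\,(\|u\|+\|y_0\|_{H^1(\Omega)})$$

for the two states belonging to a fixed control [15, Theorem 3.15].

**PROPOSITION 3.1.** *As $\varepsilon\to0$, we have $\bar u_{kh}\rightharpoonup^*\bar u$ and $\bar y_{kh}\to\bar y$ in $L^2(I\times\Omega)$.*

*Proof.* By (3.2) and minimality, $j(\bar u_{kh})\le j(\bar u)+c\varepsilon$. Every weak-$*$ accumulation point is therefore optimal, and equals $\bar u$ by Theorem 2.4. Thus $S\bar u_{kh}\to S\bar u$, and (3.2) gives convergence of the states. ∎

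### 3.2. Error analysis on the entire domain.

In this subsection we assume that

$$\tag{3.3} \Omega_c\subset\Omega\text{ is compact and convex},\qquad\operatorname{dist}(\Omega_c,\Omega_o)>0 .$$

Fix $0<R\le\frac12$ with $2R\le\operatorname{dist}(\Omega_c,\partial\Omega\cup\Omega_o)$, and put $O_r=\{x\mid\operatorname{dist}(x,\Omega_c)<r\}$.

Extending the source by zero outside $I$ extends $\bar p$ to a solution of the backward heat equation on $\mathbb R\times(\Omega\setminus\overline{\Omega_o})$. By interior estimates, $\bar p$ is smooth there and analytic in $x$, locally uniformly in $t$. In particular $\Phi$ is real analytic near $\Omega_c$.

We first reduce the error to a scalar measure located near $\partial\Omega_c$.

**LEMMA 3.2.** *Let $\nu=(|\bar u_{kh}|-|\bar u|)/\alpha$ and $w=S(\bar p\nu)$. Then $\|\nu\|\le c$ and*
$$\|\bar y-\bar y_{kh}-w\|_{L^2(I\times\Omega)}+\|w\|_{L^2(I\times\Omega_o)}\le c\,\varepsilon .$$
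*There is $\gamma>0$ such that $\|\bar p(x)\|_H\ge\alpha/2$ and $\operatorname{dist}(x,\partial\Omega_c)\le c\,\varepsilon^\gamma$ for all $x\in\operatorname{supp}\nu$.*

*Proof.* We have
$$\bar p-\bar p_{kh}=S^\star\chi_{\Omega_o}(\bar y-\bar y_{kh})+(S^\star-S^\star_{kh})\chi_{\Omega_o}(\bar y_{kh}-y_d).$$
Estimate (1.2) and the dual form of (3.2) give $\|\bar p-\bar p_{kh}\|_{\mathcal C(\Omega_c,H)}\le c\varepsilon$. By (2.2),
$$\bar u-\bar u_{kh}=\bar p\nu+\alpha^{-1}(\bar p_{kh}-\bar p)|\bar u_{kh}|.$$
Together with (3.2) and (1.2), this proves the first assertion. We also obtain $\Phi\le c\varepsilon$ on $\operatorname{supp}\nu$.

By (2.7), $-\Delta\Phi=\mu\ge0$ near $\Omega_c$, and $\Phi\ge0$ on $\Omega_c$. Suppose that $\Phi$ vanishes at an interior point of $\Omega_c$. The strong minimum principle gives $\Phi=0$ and $\mu=0$ near that point. There we then have $\nabla\bar p=0$, hence $\partial_t\bar p=0$ and $\bar p=0$, which contradicts $\Phi=0$.

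So $\Phi$ has no zero in the interior of $\Omega_c$. The Łojasiewicz inequality [2] bounds the distance to the zero set of an analytic function, on a compact set, by a multiple of a positive power of its modulus. Therefore $\operatorname{dist}(x,\partial\Omega_c)\le c\,\Phi(x)^\gamma$ on $\Omega_c$. (This is trivial if $\Phi$ has no zero in $\Omega_c$.) ∎

Next we propagate the smallness of $w$ from $\Omega_o$ to $\Omega_c$, after smoothing in time. Put $E(t,\zeta)=t^{-1/2}e^{-\zeta^2/(4t)}$, let $*$ denote convolution over $(0,t)$, and set
$$\tilde p=E(\cdot,1)*\bar p,\qquad \tilde w=E(\cdot,1)*w=S(\tilde p\nu).$$
The proof below passes to an elliptic equation in one more variable, an idea going back to [16].

**LEMMA 3.3.** *We have $\|\tilde w\|_{L^2(I\times O_R)}\le c\,(\ln L)^{3/2}/L$.*

*Proof.* For $|s|\le\frac12$, the kernel $E(t,1+is)$ is smooth and bounded on $\bar I$, vanishes to infinite order at $t=0$, and satisfies $\partial_s^2E=-\partial_tE$. Hence
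$$U(x,s)=E(\cdot,1+is)*w(x)$$
is harmonic, with values in the complexification of $H$, on the connected set $\mathcal O=(\Omega\setminus\Omega_c)\times(-\frac12,\frac12)\subset\mathbb R^3$. Its $L^2$ norm is at most $c$ on $\mathcal O$ and at most $c\varepsilon$ on $\Omega_o\times(-\frac12,\frac12)$.

On concentric balls, expansion in spherical harmonics gives $\|U\|^2_{L^2(B_\varrho)}=\sum_nc_n\varrho^{2n+3}$ with $c_n\ge0$. The logarithm of this sum is convex in $\ln\varrho$, which is the three balls inequality. Applying it along chains of balls, we obtain $\vartheta>0$ such that
$$\|U\|_{L^2(F)}\le c\,\varepsilon^\vartheta,\qquad F=\{(x,s)\mid R/2\le\operatorname{dist}(x,\Omega_c)\le3R/2,\ |s|\le R/2\}.$$

Let $\varrho=\operatorname{dist}(x,\Omega_c)\in(0,R]$, let $x'$ be the projection of $x$ onto $\Omega_c$, and put $x^*=x'+R(x-x')/\varrho$. By convexity, $\operatorname{dist}(x^*,\Omega_c)=R$. Thus
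$$B_{R/2}(x^*,0)\subset F,\qquad B_{\varrho/2}(x,0)\subset B_{R-\varrho/2}(x^*,0),\qquad B_R(x^*,0)\subset\mathcal O.$$
In the three balls inequality with radii $R/2$, $R-\varrho/2$, $R$, the smallest ball carries the exponent $\log_2(R/(R-\varrho/2))\ge\varrho/(2R)$. With $c_0=\vartheta/(2R)$, the mean value property gives
$$\tilde W(x):=\|\tilde w(x)\|_H=\|U(x,0)\|_H\le c\,\varrho^{-3/2}\varepsilon^{c_0\varrho}.$$
Choose $r=5\ln L/(2c_0L)$, so that $\varepsilon^{c_0r}=L^{-5/2}$. Then

$$\tag{3.4} \tilde W\le c/L\quad\text{on }O_R\setminus O_r .$$

Inside $O_r$ we use $-\Delta\tilde W\le c|\nu|$, which follows from (2.6). The function $\tilde W$ is continuous near $\partial O_r$. If $G_r$ denotes the Green function of $O_r$, the maximum principle and (3.4) give
$$\tilde W(x)\le\frac cL+c\int G_r(x,z)\,d|\nu|(z)\quad\text{for a.e. }x\in O_r.$$
By Lemma 3.2, every $z\in\operatorname{supp}\nu$ lies within $2r$ of $\partial O_r$. Since $O_r$ is convex, comparison with a supporting half-plane yields
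$$G_r(x,z)\le\frac1{2\pi}\ln\Big(1+\frac{4r}{|x-z|}\Big).$$
The $L^2(\Omega)$ norm of the right side is at most $c\,r|\ln r|^{1/2}\le c(\ln L)^{3/2}/L$. Minkowski's inequality and (3.4) finish the proof. ∎

Because $\nu$ does not depend on time, the smoothing can be removed without loss.

**THEOREM 3.4.** *Under the assumptions of this section and (3.3),*
$$\|\bar y-\bar y_{kh}\|_{L^2(I\times\Omega)}\le c\,\frac{(\ln L)^{3/2}}{L}.$$

*Proof.* Let $O=\{x\in O_R\mid\|\bar p(x)\|_H>0\}$. Since $E(t,1)>0$ for $t>0$, Titchmarsh's convolution theorem gives $\tilde p(x)\ne0$ in $H$ for $x\in O$. Choose $\eta\in\mathcal C_c^\infty(O)$ equal to one on $\{x\in\Omega_c\mid\|\bar p(x)\|_H\ge\alpha/2\}$, and put
$$\Psi(t,x)=\eta(x)\,\frac{(T-t)\,\tilde p(t,x)}{\int_I(T-\tau)\,\tilde p(\tau,x)^2\,d\tau}.$$
This function is smooth, independent of $k$ and $h$, and vanishes at $t=T$. On $\operatorname{supp}\nu$ it satisfies $(\tilde p(x),\Psi(x))_H=1$.

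For $f\in L^2(I\times\Omega)$, the function $\phi(x)=(\bar p(x),(S^\star f)(x))_H$ obeys $\|\phi\|_{H^2(O_R)}\le c\|f\|_{L^2(I\times\Omega)}$. Using (2.1) twice, we get
$$\begin{aligned}(w,f)_I=\int\phi\,d\nu=\langle\tilde p\nu,\phi\Psi\rangle&=\big(\tilde w,(-\partial_t-\Delta)(\phi\Psi)\big)_I\\&\le c\,\|\tilde w\|_{L^2(I\times O_R)}\|f\|_{L^2(I\times\Omega)}.\end{aligned}$$
Take $f=w$ and apply Lemmas 3.2 and 3.3. ∎

## 4. Examples.

The first example shows that Theorem 3.4 is sharp up to a power of $\ln L$. The second shows that the hypotheses of Theorem 2.4 cannot be dropped.

### 4.1. Order of convergence.

Let $A=-\Delta$ with Dirichlet conditions, let $T,\alpha>0$ be arbitrary, and take
$$\Omega=(-3,3)^2,\qquad\Omega_c=[-1,1]\times\{0\},\qquad\Omega_o=\Omega\setminus[-2,2]^2,\qquad y_0=0.$$
On level $\ell$ we divide $\Omega$ into squares of side $2^{-\ell}$ and cut each along the diagonal of direction $(1,1)$. We use uniform time steps $k=2^{-\beta\ell}T$ with a fixed integer $\beta\ge1$. This includes $k\sim h$ and $k\sim h^2$. The spaces $X_\ell=X_{kh}$ are nested, (3.3) holds, and $L$ is comparable to $\ell$ for large $\ell$.

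**LEMMA 4.1.** *The discrete optimal state $\bar y_\ell$ is unique. It depends on $y_d$ only through the moments $(y_d,v)_{L^2(I\times\Omega_o)}$, $v\in X_\ell$.*

*Proof.* The moments determine $j_{kh}$ up to an additive constant, so it suffices to prove uniqueness. The difference $v$ of two optimal states vanishes on $I\times\Omega_o$. Suppose that $m$ is the first step with $v_m\ne0$. Among the nodes with $v_m(z)\neq0$, choose the rightmost one in the highest row.

If $z_2\ge0$, test (3.1) with the basis function of the node $z+2^{-\ell}(1,1)$. This function vanishes on $\Omega_c$, and only the node $z$ contributes to the left side. The stiffness entry along a diagonal is zero and the mass entry is positive. Hence $v_m(z)=0$, a contradiction.

All nodes with $v_m\neq0$ therefore lie strictly below the line $x_2=0$. By symmetry they also lie strictly above it, so $v=0$. ∎

Put $\mathcal L=-\partial_t-\Delta$. Adding $\mathcal L\varphi$ to $y_d$, with $\varphi\in\mathcal C_c^\infty([0,T)\times\Omega_o)$, leaves the continuous minimizer unchanged. Such a term can nevertheless produce arbitrary discrete moments at algebraic cost.

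**LEMMA 4.2.** *For every $f\in L^2(I\times\Omega_o)$ and every $\ell$ there is $\varphi\in\mathcal C_c^\infty([0,T)\times\Omega_o)$ with*
$$(f-\mathcal L\varphi,v)_{L^2(I\times\Omega_o)}=0\ \text{ for all }v\in X_\ell,\qquad\|\varphi\|_{\mathcal C^q}\le c_q2^{N_q\ell}\|f\|_{L^2(I\times\Omega_o)}$$
*for all $q\in\mathbb N$. The constants $c_q$, $N_q$ do not depend on $f$ or $\ell$.*

*Proof.* For each triangle $K$ in $\Omega_o$, let $\lambda_{K,1},\lambda_{K,2},\lambda_{K,3}$ be its barycentric coordinates. By scaling from a reference triangle, choose $\phi_{K,i}\in\mathcal C^\infty_c(\operatorname{int}K)$ with $\int_K\phi_{K,i}\lambda_{K,i'}\,dx=\delta_{ii'}$. Let $\eta_m(t)$ be a rescaled smooth step that falls from $1$ to $0$ in the interior of $I_m$.

Since $\Delta\phi_{K,i}$ is orthogonal to affine functions, the families $\mathcal L(\eta_m\phi_{K,i})$ and $\chi_{I_m\times K}\lambda_{K,i}$ are biorthogonal. The span of the second family contains the restriction of $X_\ell$ to $I\times\Omega_o$. We may therefore take
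$$\varphi=\sum_{m,K,i}\Big(\int_{I_m\times K}f\lambda_{K,i}\,dx\,dt\Big)\eta_m\phi_{K,i}.$$
The bounds follow by scaling. ∎

Let
$$g(t,x_2)=c_*(T-t)^{-1/2}\exp\Big(-\frac{(x_2-4)^2}{4(T-t)}\Big),$$
with $c_*>0$ chosen so that $\|g(\cdot,0)\|_H=\alpha$. This function is smooth on $\bar I\times\bar\Omega$, vanishes at $t=T$, and satisfies $\mathcal Lg=0$. For $\sigma\in L^1(-1,1)$ we define a line source on $\Omega_c$ and its state by
$$u_\sigma=-\alpha^{-1}g(t,0)\,\sigma(x_1)\,dx_1,\qquad Y\sigma=Su_\sigma .$$
We need many densities whose states are exponentially close on $\Omega_o$ but well separated on $\Omega$. This is the mechanism of exponential instability, as in [18]. For other lower bounds on the approximation of unique continuation problems, see [4].

**LEMMA 4.3.** *Let $\|\cdot\|_q$ denote the norm of $\mathcal C^q(\bar I\times\overline{\Omega_o})$. Then $\|Y\sigma\|_q\le c_q\|\sigma\|_{L^1}$ for all $q$. Moreover, there are a constant $D\ge1$ and functions $\psi_{n,b}$, for integers $n$ and $1\le b\le n/(2D)$, such that*

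$$\tag{4.1} \|\psi_{n,b}\|_{L^1(-1,1)}\le\pi,\qquad\|Y\psi_{n,b}\|_q\le c_q\,n\,e^{-n/4},$$

*and, whenever $e_b\in\{-1,0,1\}$ are not all zero,*

$$\tag{4.2} \Big\|\sum_be_b\,Y\psi_{n,b}\Big\|_{L^2(I\times\Omega)}\ge\frac cn .$$

The proof is given in Appendix A.

**THEOREM 4.4.** *In the setting of this subsection, there are $y_d\in\mathcal C^\infty(\bar I\times\overline{\Omega_o})$ and $c>0$ such that*
$$\|\bar y-\bar y_\ell\|_{L^2(I\times\Omega)}\ge\frac{c}{\ell\,(\ln\ell)^4}\quad\text{for all sufficiently large }\ell .$$

*Proof.* Fix $i_0$ with $2^{i_0}\ge4D$. For $i\ge i_0$ and $1\le b\le2i$, put
$$n_i=i\,2^i,\qquad\sigma_{i,b}=i^{-3}\psi_{n_i,b}.$$
Then $\sum_{i,b}\|\sigma_{i,b}\|_{L^1}<\infty$. Let $\varphi_{i,b}$ be the function from Lemma 4.2 for $f=Y\sigma_{i,b}$ and level $2^i$. By (4.1),
$$\|\varphi_{i,b}\|_{\mathcal C^q}\le c_q\,2^{N_q2^i}\,n_i\,e^{-i2^i/4},$$
which is summable over $(i,b)$ for every $q$.

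Choose $\zeta\in\mathcal C_c^\infty(\Omega)$ equal to one near $[-2,2]^2$. For each family $\omega$ of bits $\omega_{i,b}\in\{0,1\}$, set
$$\sigma_\omega=\sum_{i,b}\big(|\sigma_{i,b}|+\omega_{i,b}\sigma_{i,b}\big)\ge0,\qquad p_\omega=\zeta g+\sum_{i,b}\omega_{i,b}\varphi_{i,b},$$
$$y_d^\omega=(Y\sigma_\omega-\mathcal Lp_\omega)|_{I\times\Omega_o}.$$
The datum $y_d^\omega$ is smooth. The function $p_\omega$ vanishes on $\partial\Omega$ and at $t=T$, and $\mathcal Lp_\omega=0$ outside $\Omega_o$. It is therefore the adjoint state of $u_{\sigma_\omega}$ for the datum $y_d^\omega$.

On $\Omega_c$ we have $p_\omega=g(\cdot,0)$, so (2.2) holds. By Theorem 2.4, $Y\sigma_\omega$ is the unique optimal state. Furthermore,

$$\tag{4.3} y_d^\omega=y_d^0+\sum_{i,b}\omega_{i,b}\,(Y\sigma_{i,b}-\mathcal L\varphi_{i,b}).$$

The terms with index $i$ in (4.3) are orthogonal to $X_\ell$ on $I\times\Omega_o$ whenever $\ell\le2^i$. By Lemma 4.1, the discrete state $\bar y_\ell^\omega$ depends only on the finitely many bits with $2^i<\ell$.

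Now choose the bits independently and uniformly at random. Fix $i$ and condition on all bits except $\omega_{i,1},\dots,\omega_{i,2i}$. By (4.2), the $4^i$ possible states $Y\sigma_\omega$ have mutual distances at least $d_i=c\,i^{-4}2^{-i}$. The $2^{i-1}$ discrete states with $2^{i-1}<\ell\le2^i$ are already determined. Each of them is closer than $d_i/2$ to at most one of the possible states. Hence
$$\mathbb P\Big(\|Y\sigma_\omega-\bar y^\omega_\ell\|_{L^2(I\times\Omega)}<d_i/2\ \text{ for some }\ell\in(2^{i-1},2^i]\Big)\le2^{-i-1}.$$
These probabilities sum to less than one, so some $\omega$ avoids all of the events. Since $d_i\ge c\,\ell^{-1}(\ln\ell)^{-4}$ for $2^{i-1}<\ell\le2^i$, the datum $y_d^\omega$ has the asserted property. ∎

*Remark 4.5.* The proof applies to every deterministic method that uses $y_d$ only through the moments in Lemma 4.1, with a datum depending on the method. Regularization or postprocessing based on these moments cannot restore an algebraic rate. By (2.1) and (3.2), the lower bound also holds for $\bar u-\bar u_{kh}$ in the dual norm of $L^2(I,H^2(\Omega)\cap H_0^1(\Omega))$. The optimal control in the example is a line source, so better rates for finite sums of point sources are not excluded.

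### 4.2. Indistinguishable point sources.

We return to the setting of section 2 with $d=3$ and fix an open ball $B\subset\Omega$. We surround a circle by shells in which oscillations along the circle are converted into ever finer ones. Alternating between two directions is the idea of Pliś and Miller [23, 19]; see also [14]. Rotating small squares is a device from incompressible mixing [7, 9]. Combining them gives a conversion that is exact for every time dependence of the solution.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and let $\mathbb D$ be the open unit disc. The map
$$(s_0,\xi_1,\xi_2)\mapsto\big(\sqrt{2+\xi_1}\,\cos s_0,\ \sqrt{2+\xi_1}\,\sin s_0,\ \xi_2\big)$$
embeds $\mathbb T\times\bar{\mathbb D}$ in $\mathbb R^3$ with constant Jacobian. After a dilation and a translation, it identifies $\mathbb T\times\mathbb D$ with a solid torus $N\Subset B$. With polar coordinates $(r,s_1)$ on $\mathbb D$, the volume element is a constant multiple of $r\,ds_0\,ds_1\,dr$. We denote the points of the circle $r=0$ by $x(s_0)$.

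Let $\Lambda$ be the $2\pi$-periodic function with $\Lambda(s)=1-2|s|/\pi$ for $|s|\le\pi$. Let $Q=[-1,1]^2$, let $\gamma\colon\mathbb R/8\mathbb Z\to\partial Q$ be a clockwise arclength parametrization, and define
$$R_\tau(\varrho\gamma(s))=\varrho\gamma(s+2\tau),\qquad0\le\varrho\le1,\quad0\le\tau\le1 .$$
Since $|\det(\gamma,\gamma')|=1$, each $R_\tau$ preserves area. The map $(\xi,\tau)\mapsto(R_\tau\xi,\tau)$ is bi-Lipschitz on $Q\times[0,1]$. Moreover, $R_0$ is the identity and $R_1(\xi_1,\xi_2)=(\xi_2,-\xi_1)$.

Put $r_n=1-2^{-n-1}$ for $n\ge0$, and read the indices of $s$ modulo two. We define
$$(\theta,\eta)=\begin{cases}(\Lambda(s_0),\Lambda(s_1)),&r<r_0,\\[2pt] R_{2^{n+2}(r-r_n)}\big(\Lambda(2^ns_n),\Lambda(2^{n+1}s_{n+1})\big),&r_n<r<r_{n+1}.\end{cases}$$
At $r=r_n$, both one-sided values of $\theta$ equal $\Lambda(2^ns_n)$. Thus $\theta$ is locally Lipschitz in $N$. Continuity of $\eta$ is not needed.

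Divide the core $r<r_0$ and each shell into the maximal cells on which both occurrences of $\Lambda$ are affine. On every cell, $(\theta,\eta,r)$ are coordinates. For fixed $r$, the map $(s_0,s_1)\mapsto(\theta,\eta)$ sends the cross section of the cell onto $Q$. The modulus of its Jacobian is constant and is the same for all cells of that shell or of the core.

With partial derivatives taken in these coordinates, we define the symmetric matrix $a$ a.e. in $N$ by

$$\tag{4.4} |\nabla\psi|_a^2=\kappa(r)^2\psi_\theta^2+\tilde\kappa(r)^2\psi_\eta^2+\psi_r^2 .$$

Here $\kappa=\tilde\kappa=2^n$ in the $n$th shell, while $\kappa=1$ and $\tilde\kappa=2/(\pi r)$ in the core. Outside $N$, let $a$ be the identity.

This coefficient is bounded and uniformly elliptic. In the core, (4.4) equals $(\pi/2)^2\psi_{s_0}^2+\psi_{\xi_1}^2+\psi_{\xi_2}^2$. In the $n$th shell it is the Euclidean form in the coordinates $(2^{-n}\theta,2^{-n}\eta,r)$. After dilation by $2^n$, the passage from $(s_0,s_1,r)$ to these coordinates is, up to isometries, one fixed bi-Lipschitz map.

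For an integer $l\ge1$, let $e(\theta)=\sqrt2\cos(l\pi(1-\theta)/2)$ and $\lambda=(l\pi/2)^2$. Then
$$-e''=\lambda e,\qquad e'(\pm1)=0,\qquad e(\Lambda(s))=\sqrt2\cos ls .$$
Let $[\,\cdot\,](r)$ denote the mean over $(s_0,s_1)\in\mathbb T^2$ at fixed $r$. Equivalently, it is the mean over the cells and over $(\theta,\eta)\in Q$. In particular $[e(\theta)^2]=1$ and $[e'(\theta)^2]=\lambda$. Hence
$$\Pi_l\psi=[\psi\,e(\theta)]\,e(\theta)\ \text{ in }N,\qquad\Pi_l\psi=0\ \text{ in }\Omega\setminus N,$$
defines an orthogonal projection in $L^2(\Omega)$.

**LEMMA 4.6.** *The operator $\Pi_l$ is bounded from $H^1(\Omega)$ to $H_0^1(\Omega)$, and $\mathfrak a(\psi,\Pi_l\psi)=\mathfrak a(\Pi_l\psi,\Pi_l\psi)$.*

*Proof.* Put $F=[\psi\,e(\theta)]$. Since $\theta$ is locally Lipschitz, $F\in H^1_{\rm loc}(0,1)$. In the cell coordinates, differentiation in $r$ and integration by parts in $\theta$ give
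$$F'=[\psi_r\,e(\theta)],\qquad[\psi_\theta\,e'(\theta)]=\lambda F.$$
There are no boundary terms because $e'(\pm1)=0$. As $\Pi_l\psi$ does not depend on $\eta$, (4.4) yields
$$[a\nabla\psi\cdot\nabla\Pi_l\psi]=\lambda\kappa^2F^2+(F')^2=[\,|\nabla\Pi_l\psi|_a^2\,]\quad\text{for a.e. }r .$$
By the Cauchy–Schwarz inequality, this is at most $[\,|\nabla\psi|_a^2\,]$. Therefore
$$\int_0^1\big(\lambda\kappa^2F^2+(F')^2\big)\,r\,dr\le c\,\mathfrak a(\psi,\psi).$$

A circle is removable for $H^1$ in three dimensions, so $\Pi_l\psi\in H^1(N)$. Since $\kappa(r)\ge1/(4(1-r))$, we also have $\Pi_l\psi/(1-r)\in L^2(N)$. Cutting off near $r=1$ now shows that $\Pi_l\psi\in H_0^1(N)$. Integration of the identity above completes the proof. ∎

**THEOREM 4.7.** *Let $d=3$, let $a$ be the coefficient just constructed, and put $x_0=x(0)$ and $x_1=x(\pi)$. For all $T>0$ and $g\in L^2(I)$,*

$$\tag{4.5} S(g\delta_{x_0})=S(g\delta_{x_1})\quad\text{on }I\times(\Omega\setminus B).$$

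*Let $\Omega_c=\{x_0,x_1\}$ and $\Omega_o\subset\Omega\setminus B$. Whenever zero is not optimal, (1.1) has two nonzero solutions with disjoint supports. This occurs, for instance, for $y_0=0$, $y_d=1$, and all small $\alpha$.*

*Proof.* Let $f\in L^2(I\times\Omega)$ vanish on $I\times B$, and put $q=S^\star f$. Testing the equation for $q$ with $\Pi_lq$ and using Lemma 4.6, we obtain
$$\frac12\|\Pi_lq(t)\|^2_{L^2(\Omega)}+\int_t^T\mathfrak a(\Pi_lq,\Pi_lq)\,d\tau=0 .$$
Hence $\Pi_lq=0$ for every $l\ge1$. In the core this says that $[q\cos ls_0]=0$. Since $q\in\mathcal C(\bar\Omega,H)$, we can let $r\to0$ and find
$$\int_{\mathbb T}q(x(s))\cos ls\,ds=0\quad\text{in }H,\qquad l\ge1 .$$
The continuous even function $s\mapsto q(x(s))+q(x(-s))$ is therefore constant. Its values at $0$ and $\pi$ give $q(x_0)=q(x_1)$, and (4.5) follows from (2.1).

Let $g_0\delta_{x_0}+g_1\delta_{x_1}$ be optimal and put $g=g_0+g_1$. By (4.5), both $g\delta_{x_0}$ and $g\delta_{x_1}$ produce the same observation as this control, and their norm is no larger. Both are thus optimal, and $g\ne0$ unless zero is optimal.

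Finally, for $y_0=0$ and $y_d=1$, optimality of zero requires $\|(S^\star\chi_{\Omega_o})(x_0)\|_H\le\alpha$. Harnack's inequality gives $e^{-tA}\chi_{\Omega_o}>0$ in $\Omega$ for $t>0$. The left side is therefore positive, and the condition fails for small $\alpha$. ∎

**COROLLARY 4.8.** *Let $d=3$ and fix $\Omega$, $\Gamma$, and $\Omega_o$. Problem (1.1) is uniquely solvable for all admissible coefficients, control sets, and data if and only if $\Omega_o$ is dense in $\Omega$.*

*Proof.* If $\Omega_o$ is dense, Theorem 2.4(ii) applies. Otherwise, apply Theorem 4.7 with a ball $B\subset\Omega\setminus\overline{\Omega_o}$. ∎

## Appendix A. Oscillating line sources.

*Proof of Lemma 4.3.* Let $\mathcal G(t,x,s)$ be the Dirichlet heat kernel of the square with pole $(s,0)$. By the method of images,
$$\mathcal G(t,x,s)=\sum_z\pm\frac1{4\pi t}\exp\Big(-\frac{(x-z)\cdot(x-z)}{4t}\Big),$$
where $z$ runs through the pole and its reflections. For $x\in\overline{\Omega_o}$ and real $|s|\le1$, all these points have distance at least one from $x$. For complex $s$ in the rectangle $\mathcal R=\{|\operatorname{Re}s|\le1,\ |\operatorname{Im}s|\le\frac12\}$, it follows that
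$$\operatorname{Re}\,(x-z)\cdot(x-z)\ge\tfrac34|x-\operatorname{Re}z|^2\ge\tfrac34 .$$
Thus each derivative of $\mathcal G$ in $(t,x)$ is holomorphic in $s$, is bounded on $\bar I\times\overline{\Omega_o}\times\mathcal R$, and vanishes at $t=0$. In the formula

$$\tag{A.1} (Y\sigma)(t,x)=-\frac1\alpha\int_0^tg(\tau,0)\int_{-1}^1\mathcal G(t-\tau,x,s)\,\sigma(s)\,ds\,d\tau,$$

all derivatives may therefore be placed on $\mathcal G$. This proves $\|Y\sigma\|_q\le c_q\|\sigma\|_{L^1}$.

With $D\ge1$ to be chosen and $s_b=bD/n\in(0,\frac12]$, define
$$\psi(s)=\cos(3s)\Big(\frac{\sin s}{s}\Big)^2,\qquad\psi_{n,b}(s)=n\,\psi(n(s-s_b))\,e^{-n(s-s_b)^2}.$$
The $L^1$ bound in (4.1) follows from $\int_{\mathbb R}(\sin s/s)^2ds=\pi$.

Split $\psi=\psi^++\psi^-$, where $\psi^\pm(s)=\frac12e^{\pm3is}(\sin s/s)^2$. Since $|\sin s/s|\le e^{|\operatorname{Im}s|}$, the corresponding parts of $\psi_{n,b}$ satisfy
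$$|\psi^\pm_{n,b}(s\pm iv)|\le\frac n2\,e^{-n(v-v^2)-n(s-s_b)^2}\qquad\text{for }s\in\mathbb R,\ 0\le v\le\tfrac12 .$$
The right side is at most $\frac n2e^{-n/4}$ if $v=\frac12$ or $s=\pm1$. In (A.1) and its derivatives, move the path of integration to the upper half of $\partial\mathcal R$ for $\psi^+_{n,b}$ and to the lower half for $\psi^-_{n,b}$. This gives the second bound in (4.1).

For (4.2), fix $b$ with $e_b\ne0$. Choose $0\le\phi\in\mathcal C_c^\infty(B_{1/2}(0))$ with $\int\phi(s,0)\,ds=1$, and put
$$\varphi(t,x)=(T-t)\,\phi(n(x_1-s_b),nx_2).$$
Then $\|\mathcal L\varphi\|_{L^2(I\times\Omega)}\le cn$. Because $3/2<\pi/2$, the number $c_1=e^{-1/4}\min_{|s|\le1/2}\psi(s)$ is positive, and
$$\int\psi_{n,b}(s)\,\phi(n(s-s_b),0)\,ds\ge c_1 .$$
For $b'\neq b$, the bound $|\psi(s)|\le s^{-2}$ shows that the same integral with $\psi_{n,b'}$ has modulus at most $4D^{-2}|b-b'|^{-2}$. Choose $D$ so large that the sum of these bounds is at most $c_1/2$.

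For $\sigma=\sum_{b'}e_{b'}\psi_{n,b'}$, identity (2.1) now gives
$$cn\,\|Y\sigma\|_{L^2(I\times\Omega)}\ge|(Y\sigma,\mathcal L\varphi)_I|=|\langle u_\sigma,\varphi\rangle|\ge\frac{c_1}{2\alpha}\int_I(T-t)\,g(t,0)\,dt>0 .$$
This proves (4.2). ∎

## REFERENCES

[1] G. Alessandrini and S. Vessella, *Remark on the strong unique continuation property for parabolic operators*, Proc. Amer. Math. Soc., 132 (2004), pp. 499–501.

[2] E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. Inst. Hautes Études Sci., 67 (1988), pp. 5–42.

[3] L. Boccardo and T. Gallouët, *Non-linear elliptic and parabolic equations involving measure data*, J. Funct. Anal., 87 (1989), pp. 149–169.

[4] E. Burman, M. Nechita, and L. Oksanen, *Optimal approximation of unique continuation*, Found. Comput. Math., 25 (2025).

[5] E. Casas and E. Zuazua, *Spike controls for elliptic and parabolic PDEs*, Systems Control Lett., 62 (2013), pp. 311–318.

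[6] U. Dalmasso, S. Cen, and Y. Kian, *Recovery of a measure-valued source in the heat equation from sparse boundary measurements*, preprint, arXiv:2607.15841, 2026.

[7] N. Depauw, *Non unicité des solutions bornées pour un champ de vecteurs BV en dehors d'un hyperplan*, C. R. Math. Acad. Sci. Paris, 337 (2003), pp. 249–252.

[8] A. El Badia and T. Ha-Duong, *On an inverse source problem for the heat equation. Application to a pollution detection problem*, J. Inverse Ill-Posed Probl., 10 (2002), pp. 585–599.

[9] T. M. Elgindi and A. Zlatoš, *Universal mixers in all dimensions*, Adv. Math., 356 (2019), 106807.

[10] L. Escauriaza and F. J. Fernández, *Unique continuation for parabolic operators*, Ark. Mat., 41 (2003), pp. 35–60.

[11] N. Filonov, *Second-order elliptic equation of divergence form having a compactly supported solution*, J. Math. Sci., 106 (2001), pp. 3078–3086.

[12] R. Herzog, G. Stadler, and G. Wachsmuth, *Directional sparsity in optimal control of partial differential equations*, SIAM J. Control Optim., 50 (2012), pp. 943–963.

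[13] T. Kato, *Schrödinger operators with singular potentials*, Israel J. Math., 13 (1972), pp. 135–148.

[14] S. Krymskii, A. Logunov, and F. Pagano, *Eigenfunctions with double exponential rate of localization*, preprint, arXiv:2501.15354, 2025.

[15] K. Kunisch, K. Pieper, and B. Vexler, *Measure valued directional sparsity for parabolic optimal control problems*, SIAM J. Control Optim., 52 (2014), pp. 3078–3108.

[16] E. M. Landis and O. A. Oleinik, *Generalized analyticity and some related properties of solutions of elliptic and parabolic equations*, Russian Math. Surveys, 29 (1974), pp. 195–212.

[17] D. Leykekhman, B. Vexler, and D. Walter, *Numerical analysis of sparse initial data identification for parabolic problems*, ESAIM Math. Model. Numer. Anal., 54 (2020), pp. 1139–1180.

[18] N. Mandache, *Exponential instability in an inverse problem for the Schrödinger equation*, Inverse Problems, 17 (2001), pp. 1435–1444.

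[19] K. Miller, *Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients*, Arch. Rational Mech. Anal., 54 (1974), pp. 105–117.

[20] J. Moser, *A Harnack inequality for parabolic differential equations*, Comm. Pure Appl. Math., 17 (1964), pp. 101–134.

[21] OpenAI, *Nonuniqueness for bounded measurable scalar conductivities in three dimensions*, preprint, github.com/openai/math, 2026.

[22] K. Pieper and B. Vexler, *A priori error analysis for discretization of sparse elliptic optimal control problems in measure space*, SIAM J. Control Optim., 51 (2013), pp. 2788–2808.

[23] A. Pliś, *On non-uniqueness in Cauchy problem for an elliptic second order differential equation*, Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys., 11 (1963), pp. 95–100.
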